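\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assmpt}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ki}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Necessary and Sufficient Conditions for Stability\\ under Random Inputs of Bounded Mean Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random disturbance can have finite mean power although almost all of its sample paths have unbounded moving averages. Input-power-to-state stability then gives no bound on the state. This paper characterizes noise-to-state stability (NSS) of nonlinear ordinary differential equations under such inputs, with power measured by a \emph{prescribed} function $\rho$. NSS is meant in probability, with one exceptional event for all initial conditions and all times in a unit window. It is shown that (a) a time-varying Carath\'eodory system is NSS under all random inputs of bounded mean power if and only if its state obeys a deterministic bound in terms of a weighted average of past input power; (b) under local Lipschitz and growth conditions, a dissipation-form Lyapunov function with supply exactly $\rho$ exists if and only if the state is bounded in terms of the maximal function of the input power and, in the time-invariant case, if and only if the system is NSS under stationary inputs; and (c) a decay rate $\varphi\in\Ki$ ensures the property in (a) for every system admitting that rate if and only if $\int_1^\infty dv/(v\varphi(v))<\infty$. If a time-invariant system as in (b) is forward complete, reachable from the origin and globally asymptotically stable without input, then mere boundedness in probability over unit windows, for each input of bounded mean power, already yields the weighted bound and a smooth Lyapunov function.
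\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) \cite{son89} measures a disturbance by its amplitude, and integral ISS \cite{son98,asw00} by its energy. Haimovich, Liu, Russo and Mancilla-Aguilar \cite{hlrm25} studied a third measure, the largest moving average of $\rho(|u|)$ for some $\rho\in\Ki$, and called the resulting property input-power-to-state stability (IPSS); see also \cite{gpcg16}. They proved that a dissipation-form ISS-Lyapunov function makes a time-varying system IPSS, and that ISS implies IPSS under Lipschitz conditions that are uniform in time.

Two obstacles keep this theory from applying to noise. First, the function $\rho$, here called the \emph{gauge}, comes out of the proof, whereas a noise model comes with its own gauge, usually $\rho(s)=s^2$. Second, persistent noise typically has arbitrarily strong bursts. The moving averages of a colored Gaussian process, for instance, are almost surely unbounded for every gauge. It is only their expectation that is bounded.

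Stability under noise with bounded moments has been studied since the work of Khasminskii \cite{kha65}, \cite[Chapter~1]{kha12}. For noise entering through a bounded matrix, he showed that a globally Lipschitz Lyapunov function with a linear decay rate keeps the state bounded in probability whenever $\Ex|u(t)|$ is bounded. The question of how far that rate can be lowered goes back to the same work. Wu \cite{wu15} developed Lyapunov criteria for noise-to-state stability (NSS) under bounded second moments, later extended in several directions, e.g.\ \cite{yz18}. These criteria are sufficient conditions, and we know of no converse. The NSS theory of It\^o equations \cite{dkw01,mc14} concerns white noise, which is not an input of finite power.

Deterministic theory does not supply the converse either. Converse theorems that start from ISS \cite{sw95,pw96,bm26} cannot prescribe the gauge, and neither can the exponentially weighted bounds of Praly and Wang \cite{pw96}. Sontag and Teel \cite{st95} raised the problem of describing all supply functions of a given system and showed how to modify one that is already known. Angeli and Ne\v{s}i\'c \cite{an01} characterized ISS by power estimates, again with a free choice of gauge.

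Three questions thus arise for a given $\rho$: (i) which systems tolerate all stationary noise of finite mean power, (ii) which tolerate all noise of bounded mean power, and (iii) which Lyapunov decay rates suffice for the latter. This paper answers them by means of two deterministic variants of IPSS. The first replaces the largest moving average by a one-sided Hardy--Littlewood maximal function. Under local Lipschitz and growth conditions, it is equivalent to the existence of a Lyapunov function with supply $\rho$ (Theorem~\ref{thm:lyap}) and, for time-invariant systems, to NSS under stationary inputs (Theorem~\ref{thm:stat}). The second uses a weighted average of past power. Under Carath\'eodory conditions alone, it is equivalent to NSS under all random inputs (Theorem~\ref{thm:all}). Our definition of NSS is uniform over initial conditions, but for reachable time-invariant systems it follows from boundedness in probability and stability without input (Theorem~\ref{thm:reach}). Question (iii) is settled by an integral test (Theorem~\ref{thm:rate}). Examples show that the conditions differ. In particular, a system can be IPSS with the quadratic gauge and yet diverge under Gaussian noise of arbitrarily small variance.

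\section{Preliminaries}

\subsection{Notation}

The classes $\Ki$ and $\KL$ have their usual meaning, $|\cdot|$ is the Euclidean norm, and $\B_R=\{\xi\in\R^n:|\xi|\le R\}$. The set $\cU$ of inputs consists of the measurable, locally essentially bounded functions $u:\Rp\to\R^m$. Inputs are taken to be Borel and are extended by zero to negative times. A gauge $\rho\in\Ki$ is fixed throughout. Put
\[
 E_u(s,t):=\int_s^t\rho(|u(\tau)|)\,d\tau,\qquad E_u^j(t):=E_u(t-j-1,t-j),\quad j=0,1,\dots
\]
Let $\cW$ be the set of nonnegative sequences $w=(w_j)_{j\ge0}$ with $\sum_jw_j\le1$. We use three measures of input power:
\[
 \|u\|_{\rho,1}:=\sup_{t\ge0}E_u(t,t+1),\qquad
 M_u(t):=\sup_{T\ge1}\frac{E_u(t-T,t)}{T},\qquad
 A_u^w(t):=\sum_{j\ge0}w_jE_u^j(t).
\]
The first, used in \cite{hlrm25}, fixes the length of the window and varies its position. The second fixes the right endpoint and varies the length.

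A \emph{random input} is a jointly measurable process, on any probability space, with sample paths in $\cU$. Its \emph{mean power} is
\[
 \Pi(u):=\sup_{t\ge0}\Ex\,E_u(t,t+1)\ \le\ \sup_{t\ge0}\Ex\,\rho(|u(t)|).
\]
It is \emph{stationary} if $u(\cdot+s)$ has the same law as $u$ on $\Rp$ for all $s\ge0$, and \emph{simple} if it has finitely many sample paths, each of positive probability. A family of nonnegative random variables is \emph{bounded in probability} if for each $\varepsilon>0$ there is $r$ such that every member exceeds $r$ with probability at most $\varepsilon$.

\subsection{The time-varying system}

We study
\begin{equation}\label{eq:f}
 \dot x=f(t,x,u),\qquad f:\Rp\times\R^n\times\R^m\to\R^n,
\end{equation}
under the standing hypotheses of \cite{hlrm25}.

\begin{assmpt}\label{ass:basic}
The function $f$ is measurable in its first argument, jointly continuous in the other two and bounded on bounded sets, and $f(t,0,0)=0$ for all $t$.
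\end{assmpt}

Solutions then exist locally and can be continued as long as they are bounded, but they need not be unique. The system is forward complete if all maximal solutions exist for all future times. In the estimates below, $x$ is any solution with input $u$ and $x(t_0)=\xi$, and $t\ge t_0\ge0$. The converse Lyapunov results need more regularity.

\begin{assmpt}\label{ass:lip}
For every $R>0$ there is $L$ such that, for all $t,s\in[0,R]$, $\xi,\zeta\in\B_R$ and $\mu\in\R^m$,
\begin{enumerate}[label=L\arabic*)]
\item\label{L1} $|f(t,\xi,\mu)|\le L(1+\rho(|\mu|))$ and $|f(t,\xi,\mu)-f(t,\zeta,\mu)|\le L(1+\rho(|\mu|))|\xi-\zeta|$.
\end{enumerate}
In addition, at least one of the following holds for all $R$:
\begin{enumerate}[label=L\arabic*),start=2]
\item\label{L2} $|f(t,\xi,\mu)-f(s,\xi,\mu)|\le L(1+\rho(|\mu|))|t-s|$;
\item\label{L3} $|f(t,\xi,\mu)|/\rho(|\mu|)\to0$ as $|\mu|\to\infty$, uniformly on $[0,R]\times\B_R$.
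\end{enumerate}
\end{assmpt}

No uniformity as $t\to\infty$ is required. Assumption~\ref{ass:lip} covers input-affine systems with locally Lipschitz coefficients and $\rho(s)=s^p$, $p\ge1$. If $p>1$, then \ref{L3} also allows the coefficients to be discontinuous in $t$. For time-invariant systems only \ref{L1} has to be checked, and we write $x(t,\xi,u)$ for the unique solution with $t_0=0$. Such a system is \emph{0-GAS} if $|x(t,\xi,0)|\le\beta_0(|\xi|,t)$ for some $\beta_0\in\KL$.

\subsection{Stability properties}

\begin{defin}\label{def:det}
Suppose that \eqref{eq:f} is forward complete and that, for some $\beta\in\KL$ and $\gamma\in\Ki$, all its solutions satisfy
\begin{equation}\label{eq:est}
 |x(t)|\le\beta(|\xi|,t-t_0)+\gamma(G_u(t)).
\end{equation}
The system is called
\begin{enumerate}
\item \emph{$\rho$-IPSS} if $G_u(t)=\|u\|_{\rho,1}$;
\item \emph{maximal-power-to-state stable} (MPSS) if $G_u(t)=M_u(t)$;
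\item \emph{weighted-power-to-state stable} (WPSS) if $G_u(t)=A_u^{w(t)}(t)$, where the weights $w(t)\in\cW$ depend only on $t$.
\end{enumerate}
\end{defin}

IPSS in the sense of \cite{hlrm25} means $\rho$-IPSS for some gauge. Since $M_u(t)\le2\|u\|_{\rho,1}$ and $A^w_u(t)\le\|u\|_{\rho,1}$, both new properties imply $\rho$-IPSS. They also control the state over a whole window.

\begin{lem}\label{lem:window}
Let Assumption~\ref{ass:basic} hold and let \eqref{eq:f} be MPSS or WPSS. Then
\begin{equation}\label{eq:iiss}
 |x(t)|\le\beta(|\xi|,t-t_0)+\gamma(E_u(t_0,t)),
\end{equation}
and there are $\tilde\beta\in\KL$ and $\tilde\gamma\in\Ki$ such that, for all $\tau\ge0$ and $t\in[\tau,\tau+1]$,
\begin{equation}\label{eq:window}
 |x(t)|\le\tilde\beta(|\xi|,t-t_0)+\tilde\gamma\big(\max\{G_u(\tau),E_u(\tau,\tau+1)\}\big).
\end{equation}
\end{lem}

\begin{proof}
Setting $u$ to zero outside $[t_0,t]$ does not affect the solutions on that interval and gives $G_u(t)\le E_u(t_0,t)$. This proves \eqref{eq:iiss}. Let $b=\beta(\cdot,0)$, and note that $b(s)\ge s$. Put $\tilde\beta(s,t)=b(2\beta(s,\max\{t-1,0\}))$ and $\tilde\gamma=b\circ(2\gamma)+\gamma$. If $t_0>\tau$, then \eqref{eq:window} follows from \eqref{eq:iiss}. Otherwise, apply \eqref{eq:est} on $[t_0,\tau]$ and \eqref{eq:iiss} on $[\tau,t]$.
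\end{proof}

\begin{defin}\label{def:nss}
A forward complete system \eqref{eq:f} is \emph{NSS} under a class of random inputs if there are $\beta\in\KL$ and functions $\gamma_\varepsilon\in\Ki$, $0<\varepsilon<1$, with the following property. For every $u$ in the class with $\Pi(u)<\infty$, every $\varepsilon$ and every $\tau\ge0$, there is an event of probability at least $1-\varepsilon$ on which
\begin{equation}\label{eq:nss}
 |x(t)|\le\beta(|\xi|,t-t_0)+\gamma_\varepsilon(\Pi(u))
\end{equation}
holds for all $t\in[\tau,\tau+1]$, $t_0\in[0,t]$, $\xi\in\R^n$ and all corresponding solutions.
\end{defin}

The event is common to all initial conditions, as for the absorbing sets of random dynamical systems \cite{arn98}, and to all times in the window. This is formally more than the pointwise requirement of \cite{wu15}. Section~\ref{sec:reach} gives conditions under which the difference disappears.

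\subsection{Lyapunov functions}

\begin{defin}\label{def:V}
A locally Lipschitz $V:\Rp\times\R^n\to\Rp$ is a \emph{$\rho$-Lyapunov function with rate} $\varphi\in\Ki$ if $\alpha_1(|\xi|)\le V(t,\xi)\le\alpha_2(|\xi|)$ for some $\alpha_1,\alpha_2\in\Ki$ and
\begin{equation}\label{eq:diss}
 \limsup_{h\to0^+}\frac{V(t+h,\xi+hf(t,\xi,\mu))-V(t,\xi)}{h}\le-\varphi(V(t,\xi))+\rho(|\mu|)
\end{equation}
for all $\xi$, all $\mu$, and all $t$ outside a fixed set of measure zero.
\end{defin}

These are the dissipation-form ISS-Lyapunov functions of \cite{hlrm25} whose input supply is $\rho$. As shown in \cite[Section~2.4]{hlrm25}, $v(t):=V(t,x(t))$ is locally absolutely continuous along every solution, and
\begin{equation}\label{eq:vdot}
 \dot v\le-\varphi(v)+\rho(|u|)\quad\text{almost everywhere}.
\end{equation}
In particular $v(t)\le v(t_0)+E_u(t_0,t)$, so the system is forward complete.

Under the uniform Lipschitz hypotheses of \cite[Section~4.2]{hlrm25}, every ISS system satisfies \eqref{eq:vdot} with $\varphi(v)=v$ for a suitable gauge. For such systems, the distinctions drawn below arise only because $\rho$ is prescribed.

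\section{Necessary and sufficient Lyapunov condition for MPSS}

The first main result identifies the state bound that corresponds to a given supply function.

\begin{thm}\label{thm:lyap}
Let Assumption~\ref{ass:basic} hold. If \eqref{eq:f} has a $\rho$-Lyapunov function, then it is MPSS. If Assumption~\ref{ass:lip} also holds, then the converse is true, and for a time-invariant system $V$ can be chosen independent of $t$ and of class $C^\infty$.
\end{thm}

The converse rests on the next lemma, proved in Section~\ref{sec:pf-construct}. Its second hypothesis says that a long stay far from the origin requires high average power.

\begin{lem}\label{lem:construct}
Let Assumptions~\ref{ass:basic} and~\ref{ass:lip} hold and let \eqref{eq:f} be forward complete. Suppose that
\begin{enumerate}[label=E\arabic*)]
\item\label{E1} there is $\chi\in\Ki$ such that $|x(t)|\le\chi(|\xi|)+\chi(E_u(t_0,t))$ for all solutions;
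\item\label{E2} for all $\delta,R>0$ there are $\ell(\delta)>0$ and $c(\delta,R)\ge0$, with $\ell(\delta)\to\infty$ as $\delta\to\infty$, such that
\[
 \ell(\delta)(t-t_0)\le c(\delta,R)+E_u(t_0,t)
\]
whenever $|\xi|\le R$ and $|x|\ge\delta$ on $[t_0,t]$.
\end{enumerate}
Then a $\rho$-Lyapunov function exists. If $f$ is time-invariant, it can be chosen time-invariant and $C^\infty$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lyap}]
Let $V$ be a $\rho$-Lyapunov function. Define $b\in\KL$ implicitly by $b(z,s)+s\varphi(b(z,s))/2=z$. Fix a solution and a time $t$, and put
\[
 M=M_u(t),\qquad q=\max\{\varphi^{-1}(2M),\,b(v(t_0),t-t_0)\}.
\]
Let $s$ be the last time in $[t_0,t]$ at which $v\le q$, with $s=t_0$ if there is none. Since $E_u(s,t)\le M(1+t-s)$ and $M\le\varphi(q)/2$, integration of \eqref{eq:vdot} gives
\[
 v(t)\le v(s)-\tfrac12\varphi(q)(t-s)+M\le q+M.
\]
The last inequality is clear if $v(s)\le q$, and follows from $q\ge b(v(t_0),t-t_0)$ if $s=t_0$. Hence
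\[
 |x(t)|\le\alpha_1^{-1}\big(2b(\alpha_2(|\xi|),t-t_0)\big)+\alpha_1^{-1}\big(2M+2\varphi^{-1}(2M)\big),
\]
which is MPSS.

Conversely, let the system be MPSS. Then \ref{E1} follows from \eqref{eq:iiss}. For \ref{E2}, let $\ell=\gamma^{-1}(\delta/2)/2$ and choose $T$ with $\beta(R,T)\le\delta/2$. Consider a solution with $|\xi|\le R$ and $|x|\ge\delta$ on $[t_0,t]$, and set $u$ to zero outside this interval. By \eqref{eq:est}, $M_u(s)\ge2\ell$ for every $s\in[t_0+T,t]$. Each such $s$ is thus the right endpoint of an interval of length at least one on which $\rho(|u|)$ has average at least $\ell$. Take such an interval ending at $t$, then one ending at its left endpoint, and so on. Finitely many nonoverlapping intervals cover $[t_0+T,t]$ in this way, so $E_u(t_0,t)\ge\ell(t-t_0-T)$. This is \ref{E2} with $c=\ell T$, and Lemma~\ref{lem:construct} applies.
\end{proof}

Figure~\ref{fig:map} shows this theorem together with the results of the next section.

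\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,box/.style={draw,rounded corners,align=center,minimum height=8mm}]
\node[box] (D) at (0,3) {$\rho$-Lyapunov function\\ with rate as in \eqref{eq:test}};
\node[box] (W) at (4.8,3) {WPSS};
\node[box] (A) at (9,3) {NSS under all\\ random inputs};
\node[box] (V) at (0,0) {$\rho$-Lyapunov function};
\node[box] (M) at (4.8,0) {MPSS};
\node[box] (S) at (9,0) {NSS under\\ stationary inputs};
\node[box] (I) at (4.8,1.5) {$\rho$-IPSS};
\draw[->] (D)--(W); \draw[<->] (W)--(A); \draw[->] (D)--(V);
\draw[->] (A)--(S); \draw[->] (W)--(I); \draw[->] (M)--(I);
\draw[->] (V)--(M); \draw[->] (M)--(S);
\draw[->,dashed] (M) to[bend left=25] (V);
\draw[->,dotted,thick] (S) to[bend left=25] (M);
\end{tikzpicture}
\caption{Implications for a fixed gauge. Solid arrows need only Assumption~\ref{ass:basic}. The dashed arrow also needs Assumption~\ref{ass:lip}, and the dotted one needs time invariance as well.}
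\label{fig:map}
\end{figure}

\section{When NSS is equivalent to MPSS or WPSS}

\subsection{Condition for NSS under stationary inputs}

\begin{thm}\label{thm:stat}
Under Assumption~\ref{ass:basic}, MPSS implies NSS under stationary inputs. If, in addition, \eqref{eq:f} is time-invariant and satisfies Assumption~\ref{ass:lip}, then the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item the system has a time-invariant $C^\infty$ $\rho$-Lyapunov function;
\item the system is MPSS;
\item the system is NSS under stationary inputs.
\end{enumerate}
\end{thm}

The first assertion bounds the present state by backward averages of the input, as in Loynes' analysis of queues \cite{loy62}. It uses the maximal ergodic inequality \cite[Chapter~1]{kre85}: if $(Y_j)_{j\ge0}$ is a stationary sequence of nonnegative integrable random variables, then
\begin{equation}\label{eq:erg}
 \Prob\Big\{\sup_{N\ge1}\frac1N\sum_{j<N}Y_j>\lambda\Big\}\le\frac{\Ex Y_0}{\lambda}\qquad\text{for all }\lambda>0.
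\end{equation}

The converse needs only stationary inputs of a special kind. Given $u\in\cU$ and $T>0$, let $u^T$ be the $T$-periodic extension of $u|_{[0,T)}$, and let $\Theta$ be uniform on $[0,T)$. The \emph{$T$-periodization} $\tilde u(t)=u^T(t+\Theta)$, $t\ge 0$, is stationary, and $\Pi(\tilde u)=E_u(0,T)/T$. Periodizations will be used to check the hypotheses of the following lemma, proved in Section~\ref{sec:pf-ti}.

\begin{lem}\label{lem:ti}
Let \eqref{eq:f} be time-invariant, forward complete and 0-GAS, and let Assumptions~\ref{ass:basic} and~\ref{ass:lip} hold. Then for all $R,T,\eta>0$ there is $\nu>0$ such that
\begin{equation}\label{eq:small}
 |x(t,\xi,u)|\le\beta_0(|\xi|,t)+\eta\qquad\text{if }|\xi|\le R,\ t\le T,\ E_u(0,t)\le\nu.
\end{equation}
Moreover, \ref{E1} and \ref{E2} hold provided that
\begin{enumerate}[label=F\arabic*)]
\item\label{F1} for every $R$, the states $x(t,\xi,u)$ with $t\le1$, $|\xi|\le R$ and $E_u(0,t)\le R$ form a bounded set;
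\item\label{F2} for every $\ell>0$ there is $\delta>0$, and then for every $R$ a time $T_R$, such that $E_u(0,T)\ge\ell T$ whenever $|\xi|\le R$, $T\ge T_R$ and $|x(\cdot,\xi,u)|\ge\delta$ on $[0,T]$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $u$ be stationary. We claim that $\Prob\{M_u(\tau)>\lambda\}\le2\Pi(u)/\lambda$. For $s\ge0$, the variable $M_u(\tau)$ has the law of the maximal function at $\tau+s$ of the input set to zero before $s$, and the latter is at most $M_u(\tau+s)$. So we may assume that $\tau$ is a positive integer. Then
\[
 M_u(\tau)\le2\max_{1\le N\le\tau}\frac1N\sum_{j<N}E_u^j(\tau).
\]
The summands form a segment of a stationary sequence, obtained by extending $(E_u(i,i+1))_{i\ge0}$ to negative indices and reversing it. The claim follows from \eqref{eq:erg}. By Markov's inequality, the maximum in \eqref{eq:window} then exceeds $\lambda$ with probability at most $3\Pi(u)/\lambda$. Thus MPSS implies \eqref{eq:nss} with $\tilde\beta$ and $\gamma_\varepsilon(s)=\tilde\gamma(3s/\varepsilon)$.

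In view of Theorem~\ref{thm:lyap}, it remains to show that c) implies a). The zero input is stationary, so the system is 0-GAS. By Lemmas~\ref{lem:construct} and~\ref{lem:ti}, it suffices to verify \ref{F1} and \ref{F2}.

For \ref{F1}, set $u$ to zero after $t$ and apply Definition~\ref{def:nss} to its $1$-periodization, with $\tau=1$ and $\varepsilon=1/2$. Fix an outcome in the resulting event and choose $t_0\in[1-t,2-t]$ so that $t_0+\Theta$ is an integer. The solution starting from $\xi$ at $t_0$ equals $x(t,\xi,u)$ at time $t_0+t\in[1,2]$. Hence $|x(t,\xi,u)|\le\beta(R,0)+\gamma_{1/2}(R)$.

For \ref{F2}, put $\delta=\gamma_{1/2}(\ell)+1$ and choose $T_R>0$ with $\beta(R,T_R/3)\le1$. Apply Definition~\ref{def:nss} to the $T$-periodization of $u$, with $\tau=T$ and $\varepsilon=1/2$. The event contains an outcome with $\Theta\ge T/3$. The solution starting from $\xi$ at $t_0=T-\Theta$ equals $x(\Theta,\xi,u)$ at time $T$. Therefore
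\[
 \delta\le|x(\Theta,\xi,u)|\le1+\gamma_{1/2}\big(E_u(0,T)/T\big),
\]
and $E_u(0,T)\ge\ell T$.
\end{proof}

MPSS cannot be replaced by $\rho$-IPSS in either theorem.

\begin{prop}\label{prop:gauss}
Let $\rho(s)=s^2$. The system
\[
 \dot z=-z+u^2,\qquad \dot y=-ye^{-y^2}+\max\{z-y,0\}
\]
satisfies Assumptions~\ref{ass:basic} and~\ref{ass:lip} and is $\rho$-IPSS. However, let $B$ be a Brownian motion and $u(t)=\varsigma\,(B(t+1)-B(t))$ with any $\varsigma>0$. Then the solution from the origin satisfies $y(t)\to\infty$ in probability. Consequently, the system has no Lyapunov function with supply $s^p$ for any $p>0$.
\end{prop}

\begin{proof}
The assumptions are clear. We have $|z(t)|\le e^{-(t-t_0)}|z(t_0)|+2\|u\|_{\rho,1}$. Also $\frac{d}{dt}|y|\le-|y|e^{-y^2}$ whenever $|y|>|z|$, so the $y$-subsystem is ISS with input $z$. The usual cascade argument \cite{son89} gives $\rho$-IPSS.

For the Gaussian input, the energies $E_u(2i,2i+1)$, $i\ge0$, are independent and identically distributed, and $E_u(0,1)\ge(\int_0^1u)^2$. Hence there is $C$ such that, for all $k\ge1$, each of them exceeds $12(k+1)$ with probability at least $e^{-Ck}$. When this happens, $z\ge12e^{-2}(k+1)$ on $[2i+1,2i+2]$. Since $y\ge0$ and $\dot y\ge z-y-1$,
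\[
 y(2i+2)\ge(1-e^{-1})\big(12e^{-2}(k+1)-1\big)\ge k.
\]
To fall from $k$ to $k-1$, $y$ needs time at least $d_k=e^{(k-1)^2}/k$. Thus, for large $k$,
\[
 \sup_{t\ge d_k}\Prob\{y(t)<k-1\}\le(1-e^{-Ck})^{d_k/2-2},
\]
and the right-hand side tends to zero as $k\to\infty$. Finally, $u$ is stationary and has finite moments of all orders. The last assertion therefore follows from the direct parts of Theorems~\ref{thm:lyap} and~\ref{thm:stat}.
\end{proof}

\subsection{Condition for NSS under all random inputs}

A nonstationary input can aim its bursts at one chosen instant. The next result characterizes the systems that withstand this. It needs neither Lipschitz continuity nor uniqueness of solutions.

\begin{thm}\label{thm:all}
Let Assumption~\ref{ass:basic} hold. System \eqref{eq:f} is NSS under all random inputs if and only if it is WPSS. If the system is time-invariant, then the weights can be chosen independent of $t$.
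\end{thm}

The weights come from convex separation, as in the duality theory of sharp Chebyshev inequalities \cite{isi62}. We state the argument in a form that will be used three times.

\begin{lem}\label{lem:dual}
Let $\Delta_u(t)\in[0,\infty]$, for $u\in\cU$ and $t\ge0$, depend on $u$ only through $u|_{[0,t)}$. Then i) implies ii) and ii) implies iii), where $\gamma\in\Ki$ may change from one statement to the next.
\begin{enumerate}[label=\roman*)]
\item For all $t\ge0$ and $\lambda>0$, every simple random input with mean power at most $\lambda$ has a sample path $u$ with $\Delta_u(t)\le\gamma(\lambda)$.
\item For all $t\ge0$ and $\lambda>0$ there is $w\in\cW$ such that $\Delta_u(t)>\gamma(\lambda)$ implies $A^w_u(t)\ge\lambda$.
\item For every $t\ge0$ there is $w(t)\in\cW$ such that $\Delta_u(t)\le\gamma(A_u^{w(t)}(t))$ for all $u\in\cU$.
\end{enumerate}
The weights in iii) can be chosen independent of $t$ if those in ii) are, or if $\Delta_u(t)\le\Delta_{u(\cdot-s)}(t+s)$ for all $u$, $t$ and $s\ge0$.
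\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let the system be WPSS. Since $\Ex A_u^{w}(\tau)\le\Pi(u)$ for $w\in\cW$, Markov's inequality and \eqref{eq:window} give NSS with $\gamma_\varepsilon(s)=\tilde\gamma(2s/\varepsilon)$. Conversely, take $\beta$ from Definition~\ref{def:nss} and put
\begin{equation}\label{eq:excess}
 \Delta_u(t):=\sup\big\{|x(t)|-\beta(|\xi|,t-t_0)\big\},
\end{equation}
where the supremum is over $t_0\in[0,t]$, $\xi\in\R^n$ and the corresponding solutions. The choice $t_0=t$, $\xi=0$ shows that $\Delta_u(t)\ge0$. NSS gives i) of Lemma~\ref{lem:dual} with $\gamma=\gamma_{1/2}$, and iii) is WPSS. For a time-invariant system, delaying solutions by $s$ shows that $\Delta_u(t)\le\Delta_{u(\cdot-s)}(t+s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Assume i). Fix $t$ and $\lambda$, let $N=\lfloor t\rfloor+1$, and define
\[
 \mathcal A=\big\{(E_u^j(t))_{0\le j<N}:\Delta_u(t)>\gamma(2\lambda)\big\},\qquad Q=(-\infty,\lambda]^N.
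\]
We may assume that $\mathcal A$ is nonempty. Suppose that a convex combination of points of $\mathcal A$ lies in $Q$. Set the corresponding inputs to zero from time $t$ on, and select one of them at random, using the coefficients as probabilities. Every unit interval is covered by two intervals $[t-j-1,t-j]$ with $j\in\mathbb Z$, so this simple input has mean power at most $2\lambda$. All its sample paths satisfy $\Delta_u(t)>\gamma(2\lambda)$, which contradicts i).

The convex hull of $\mathcal A$ is therefore disjoint from $Q$, and there is $w\ne0$ with $w\cdot q\le w\cdot a$ for all $q\in Q$ and $a\in\mathcal A$. The form of $Q$ forces $w\ge0$. After normalizing so that $\sum_j w_j=1$, we get $w\cdot a\ge\lambda$ on $\mathcal A$. This is ii), with gain $\gamma(2\,\cdot)$.

Assume ii). For $k\in\mathbb Z$, let $w^k$ be the weights for $t$ and $\lambda=4^k$, and put
\[
 w(t)=\tfrac13\sum_{k\in\mathbb Z}2^{-|k|}w^k\in\cW,\qquad s_k=\tfrac13\,2^{-|k|}4^k.
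\]
The numbers $s_k$ increase strictly from $0$ to $\infty$, and $A_u^{w(t)}(t)<s_k$ implies $\Delta_u(t)\le\gamma(4^k)$. Hence iii) holds with any $\hat\gamma\in\Ki$ such that $\hat\gamma(s_{k-1})=\gamma(4^k)$ for all $k$. If the $w^k$ do not depend on $t$, then neither does $w(t)$.

Finally, assume the shift inequality. Choose $t_i\to\infty$ such that $w(t_i)$ converges coordinatewise. Its limit $w$ lies in $\cW$. Shifting $u$ by $t_i-t$ gives $\Delta_u(t)\le\hat\gamma(A_u^{w(t_i)}(t))$ for $t_i\ge t$. Only finitely many $E_u^j(t)$ are nonzero, so we can pass to the limit.
\end{proof}

\begin{rem}
The proof uses \eqref{eq:nss} only for simple inputs and one value of $\varepsilon$. This restricted property thus implies NSS. When solutions are unique, it also implies the moment bound $\Ex\,\gamma^{-1}\big(\max\{|x(t)|-\beta(|\xi|,t-t_0),0\}\big)\le\Pi(u)$, with $\beta$ and $\gamma$ from the WPSS estimate.
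\end{rem}

\subsection{Conditions for NSS from boundedness in probability}\label{sec:reach}

Call a time-invariant system \emph{reachable} if there are $\sigma\in\Ki$ and, for each $R$, a time $S\ge1$ such that every $\xi\in\B_R$ equals $x(S,0,u_\xi)$ for some input $u_\xi$ with $E_{u_\xi}(0,S)\le\sigma(|\xi|)$. Examples are the systems $\dot x=Fx+G(h(x)+u)$ with $(F,G)$ controllable, $h$ locally Lipschitz and $h(0)=0$. These include systems with additive noise.

For reachable systems it is enough to observe the solution from the origin. Put
\[
 X_u(\tau):=\max_{\tau\le t\le\tau+1}|x(t,0,u)|.
\]

\begin{thm}\label{thm:reach}
Let \eqref{eq:f} be time-invariant, forward complete, 0-GAS and reachable, and let Assumptions~\ref{ass:basic} and~\ref{ass:lip} hold.
\begin{enumerate}[label=\alph*)]
\item The system is MPSS if and only if, for each $\lambda>0$, the family of all $X_u(\tau)$ with $\tau\ge0$, $u$ stationary and $\Pi(u)\le\lambda$ is bounded in probability.
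\item The system is WPSS if and only if, for each random input $u$ with $\sup_t\Ex\rho(|u(t)|)<\infty$, the family $\{X_u(\tau)\}_{\tau\ge0}$ is bounded in probability.
\end{enumerate}
In either case the system has a $C^\infty$ $\rho$-Lyapunov function.
\end{thm}

The condition in b) is qualitative: it assumes no gain function and no uniformity over inputs.

\begin{proof}
The ``only if'' parts and the last sentence follow from Theorems~\ref{thm:stat} and~\ref{thm:all}.

a) By Lemmas~\ref{lem:construct} and~\ref{lem:ti} and Theorem~\ref{thm:lyap}, it suffices to check \ref{F1} and \ref{F2}. Let $|\xi|\le R$, $u\in\cU$ and $T>0$, and put $H=S+T$. Form an input on $[0,2H)$ by applying zero for $H$ time units, then $u_\xi$ for $S$ time units, and then $u$ for $T$ time units. Its $2H$-periodization $\tilde u$ satisfies
\[
 \Pi(\tilde u)\le\frac{\sigma(R)+E_u(0,T)}{2H}.
\]
If $\Theta<H$, the solution from the origin rests until time $H-\Theta$, reaches $\xi$ at time $H+S-\Theta$, and then follows $x(\cdot,\xi,u)$. Thus, for $t\in[0,T]$,
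\begin{equation}\label{eq:seen}
 X_{\tilde u}(H)\ge|x(t,\xi,u)|\qquad\text{if }\Theta<H\text{ and }\Theta\le S+t\le\Theta+1.
\end{equation}

For \ref{F1}, take $T=1$ and set $u$ to zero after $t$. The event in \eqref{eq:seen} has probability $1/(2S+2)$, and $\Pi(\tilde u)\le\sigma(R)+R$. The hypothesis therefore bounds $|x(t,\xi,u)|$ in terms of $R$ alone.

For \ref{F2}, choose $\delta$ such that every member of the family with $\lambda=\ell$ is at least $\delta$ with probability less than $1/4$. Let $T\ge\max\{S,\sigma(R)/\ell\}$ and $|x(\cdot,\xi,u)|\ge\delta$ on $[0,T]$. By \eqref{eq:seen}, $X_{\tilde u}(H)\ge\delta$ when $S\le\Theta<H$, and this has probability $T/(2H)\ge1/4$. Hence $\Pi(\tilde u)>\ell$, so $E_u(0,T)>2\ell T-\sigma(R)\ge\ell T$.

b) Let $\Gamma(\lambda)$ be the supremum of $\min|x(t,0,u)|$ over all $t\ge0$ and all simple inputs with $\Pi(u)\le\lambda$, where the minimum is over sample paths. The function $\Gamma$ is nondecreasing. We show that it is finite and tends to zero at zero.

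Suppose that $\Gamma(\lambda)=\infty$. Then there are times $t_k$ and independent simple inputs $u_k$, vanishing after $t_k$, such that $\Pi(u_k)\le\lambda$ and $|x(t_k,0,u_k)|>k$ for every sample path. By continuous dependence, there is $\eta_k>0$ such that the last inequality persists for all initial states in $\B_{\eta_k}$. Apply $u_1,u_2,\dots$ in turn, starting at deterministic times $s_1=0$ and $s_{k+1}\ge s_k+t_k+1$. The state at time $s_k+t_k$ takes finitely many values. By 0-GAS, $s_{k+1}$ can be chosen so large that all of them have moved into $\B_{\eta_{k+1}}$ by then.

The resulting input $u$ has $\Pi(u)\le\lambda$, and $|x(s_k+t_k,0,u)|>k$ surely. Let $\tilde u=u(\cdot-\Theta)$, with $\Theta$ independent of $u$ and uniform on $[0,1]$. Then $\Ex\rho(|\tilde u(t)|)=\Ex E_u(t-1,t)\le\lambda$ for all $t$, while $X_{\tilde u}(s_k+t_k)>k$ surely. This contradicts the hypothesis, so $\Gamma$ is finite.

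Put $R=\Gamma(1)+1$. Every simple input satisfies $\Prob\{|x(s,0,u)|>R\}\le\Pi(u)$ for all $s$. Otherwise, conditioning on that event would give a simple input of mean power less than one that contradicts the definition of $\Gamma(1)$. Given $\eta>0$, choose a positive integer $T$ with $\beta_0(R,T)\le\eta$, and take $\nu$ from \eqref{eq:small}. For any $t$, let $s=\max\{t-T,0\}$. With probability at least $1-(1+T/\nu)\Pi(u)$ we have both $|x(s,0,u)|\le R$ and $E_u(s,t)\le\nu$, and then $|x(t,0,u)|\le2\eta$. Hence $\Gamma(\lambda)\le2\eta$ for all small $\lambda$.

It follows that $\Gamma$ is bounded by a $\Ki$ function. Lemma~\ref{lem:dual}, applied to $\Delta_u(t)=|x(t,0,u)|$, gives $\gamma\in\Ki$ and a fixed $w\in\cW$ with $|x(t,0,u)|\le\gamma(A_u^w(t))$. For an arbitrary initial state $\xi$, apply this bound at time $S+t$ to $u_\xi$ followed by $u$. The energy of $u_\xi$ falls in windows with $j>t-1$, so
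\[
 |x(t,\xi,u)|\le\gamma\Big(2\sigma(|\xi|)\sup_{j>t-1}w_j\Big)+\gamma\big(2A_u^w(t)\big).
\]
Since $w_j\to0$, the first term is bounded by a $\KL$ function. By time invariance, the system is WPSS.
\end{proof}

\begin{rem}
Suppose that \ref{F1} is known in advance, for instance because $\xi\cdot f(\xi,\mu)\le K(1+|\xi|^2)(1+\rho(|\mu|))$. Then $X_u(\tau)$ is bounded in terms of $|x(\tau,0,u)|$ and $E_u(\tau,\tau+1)$. By Markov's inequality, Theorem~\ref{thm:reach} then holds with $|x(\tau,0,u)|$ in place of $X_u(\tau)$, which is the pointwise notion of boundedness used in \cite{kha12}.
\end{rem}

\subsection{Sharp condition on the decay rate}

By Theorems~\ref{thm:lyap} and~\ref{thm:stat}, every rate of class $\Ki$ suffices for stationary inputs. For general inputs there is a threshold.

\begin{thm}\label{thm:rate}
Let $\varphi\in\Ki$ and consider the condition
\begin{equation}\label{eq:test}
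 \int_1^\infty\frac{dv}{v\,\varphi(v)}<\infty.
\end{equation}
\begin{enumerate}[label=\alph*)]
\item If \eqref{eq:test} holds, then every system that satisfies Assumption~\ref{ass:basic} and has a $\rho$-Lyapunov function with rate $\varphi$ is WPSS with weights independent of $t$. It is hence NSS under all random inputs.
\item Suppose that \eqref{eq:test} fails. The scalar system
\begin{equation}\label{eq:scalar}
 \dot x=-\sgn(x)\varphi(|x|)+\rho(|u|)
\end{equation}
has the $\rho$-Lyapunov function $|\xi|$ with rate $\varphi$. Nevertheless, there are a random input with $\Ex\rho(|u(t)|)$ bounded and tending to zero, and deterministic times $T_k$, such that the solution from the origin satisfies $x(T_k)\ge k$ surely for all $k\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
a) Let $\psi(z)=\min\{z,\varphi(z)\}$. We use only that $\psi$ is continuous and positive on $(0,\infty)$ and that
\begin{equation}\label{eq:psi}
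 \psi(z)\le z,\qquad \psi(z)\le\min_{[z,2z]}\varphi,\qquad \int_1^\infty\frac{dz}{z\psi(z)}<\infty.
\end{equation}
The function $\Psi(z)=\int_1^z2/\psi$ is an increasing bijection from $(0,\infty)$ onto $\R$. For $r>0$ put
\[
 Z_r(s)=\Psi^{-1}(\Psi(r)+s),\qquad b(z,s)=\Psi^{-1}(\Psi(z)-s),\qquad b(0,s)=0.
\]
Then $Z_r'=\psi(Z_r)/2$ and $b\in\KL$.

Suppose that $v(t)>2q$ along some solution, where $q=\max\{r,b(v(t_0),t-t_0)\}$. Write $Z(s)=Z_q(t-s)$ and $y(s)=v(s)/Z(s)$. Then $y(t_0)\le1$ and $y(t)>2$, so on some subinterval $y$ passes from $1$ to $2$ while staying in $[1,2]$. There, by \eqref{eq:vdot} and \eqref{eq:psi},
\[
 \dot y\le\frac{-\varphi(v)+\rho(|u|)+y\psi(Z)/2}{Z}\le\frac{\rho(|u|)}{Z}.
\]
Since $Z_r(s)$ increases in both $r$ and $s$, integration gives
\begin{equation}\label{eq:barrier}
 \sum_{j\ge0}\frac{E_u^j(t)}{Z_r(j)}\ge1.
\end{equation}
The coefficients satisfy
\[
 \sum_{j\ge0}\frac1{Z_r(j)}\le\frac1r+\int_0^\infty\frac{ds}{Z_r(s)}=\frac1r+2\int_r^\infty\frac{dz}{z\psi(z)}=:\vartheta(r),
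\]
and $\vartheta$ is a decreasing bijection of $(0,\infty)$. Given $\lambda>0$, put $r=\vartheta^{-1}(1/\lambda)$, $w_j=\lambda/Z_r(j)$ and $\gamma(\lambda)=\alpha_1^{-1}(2r)$. Define $\Delta$ by \eqref{eq:excess} with $\beta(s,t)=\alpha_1^{-1}(2b(\alpha_2(s),t))$. If $\Delta_u(t)>\gamma(\lambda)$, then $v(t)>2q$ for some solution, and \eqref{eq:barrier} gives $A_u^w(t)\ge\lambda$. This is ii) of Lemma~\ref{lem:dual} with weights independent of $t$, and WPSS follows.

b) The drift of \eqref{eq:scalar} is decreasing, so the solution from the origin is unique. It is also nonnegative. Let $Y_k$ solve $Y'=\varphi(Y)$ with $Y(0)=k$. Failure of \eqref{eq:test} implies $\int_1^\infty dv/\varphi(v)=\infty$, so $Y_k$ exists for all $s\ge0$. Moreover,
\[
 \sum_{j\ge0}\frac1{Y_k(j+1)}\ge\int_1^\infty\frac{ds}{Y_k(s)}=\int_{Y_k(1)}^\infty\frac{dv}{v\varphi(v)}=\infty.
\]
We can thus choose $N_k$ and probabilities $p_{k,0},\dots,p_{k,N_k-1}$ with sum one and $p_{k,j}\le1/(kY_k(j+1))$. Let $T_0=0$ and $T_k=T_{k-1}+N_k$. On $[T_{k-1},T_k)$, the input consists of a single nonnegative pulse. With probability $p_{k,j}$, it satisfies $\rho(u)=Y_k(j+1)$ on $[T_k-j-1,T_k-j)$ and vanishes elsewhere. Hence $\Ex\rho(|u(t)|)\le1/k$ on $[T_{k-1},T_k)$.

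Since $Y_k(j+1)\ge Y_k(j)+\varphi(Y_k(j))$, during the pulse we have $\dot x\ge Y_k(j)$ whenever $0\le x\le Y_k(j)$. Therefore $x(T_k-j)\ge Y_k(j)$. After the pulse, $\dot x=-\varphi(x)$, and comparison with $Y_k(T_k-t)$ gives $x(T_k)\ge k$.
\end{proof}

Take $\rho(s)=s$. The input in b) is nonnegative, so the solutions of $\dot x=-\sgn(x)\varphi(|x|)+u$ are bounded in probability under every random input with bounded $\Ex|u(t)|$ exactly when \eqref{eq:test} holds. This is the case for $\varphi(v)=v^a$ with any $a>0$, and even for $\log^2(1+v)$, but not for $\log(1+v)$. The last rate gives a system that is MPSS and not WPSS.

Condition \eqref{eq:test} is sharp as a condition on the rate, but it is not necessary for an individual system. Together with Theorem~\ref{thm:rate}, the next example shows that no condition on a rate $\varphi\in\Ki$ alone can replace WPSS in Theorem~\ref{thm:all}.

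\begin{prop}\label{prop:gap}
For every gauge there is a scalar time-invariant WPSS system, satisfying Assumptions~\ref{ass:basic} and~\ref{ass:lip}, that has no $\rho$-Lyapunov function whose rate satisfies \eqref{eq:test}.
\end{prop}

\begin{proof}
Let $a_k=2^{k^3}$ for $k\ge2$. Choose a locally Lipschitz $d:\Rp\to\Rp$ with $d(v)=v$ outside the intervals $[a_k/2,4a_k]$, with $k^2\le d(v)\le v$ on $[a_k/2,4a_k]$, and with $d=k^2$ on $[a_k,2a_k]$. Consider \eqref{eq:scalar} with $d$ in place of $\varphi$. The function $\psi(z)=\min_{[z,2z]}d$ equals $z$ outside the intervals $[a_k/4,4a_k]$ and is at least $k^2$ on the $k$th of them. It therefore satisfies \eqref{eq:psi} with $d$ in place of $\varphi$, and the proof of Theorem~\ref{thm:rate}a) gives WPSS.

Now let $V$ be any $\rho$-Lyapunov function, with rate $\varphi\in\Ki$, and put $c=\varphi(\alpha_1(1))$. Without input, the solution from $2a_k$ stays in $[a_k,2a_k]$ for time $a_k/k^2$. By \eqref{eq:vdot}, $V(t,2a_k)\ge ca_k/k^2$ for all $t$. A constant input with $\rho(|u|)=k^2$ holds the state at $2a_k$ forever. Since $V\ge0$, \eqref{eq:vdot} forces $\varphi(ca_k/k^2)\le k^2$. For large $k$, the integral in \eqref{eq:test} is thus at least $k^{-2}\log(ca_k/k^2)$, which tends to infinity.
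\end{proof}

\subsection{Proof of Lemma~\ref{lem:construct}}\label{sec:pf-construct}

We build one function for each level of the state and add them. Each is an available storage in the sense of Willems \cite{wil72}; see also \cite{asw00}. The main task is to keep the total input supply below $\rho$ while making the decay rate unbounded.

\emph{Step 1: an estimate for one level.} Fix $\delta>0$ and write $\ell=\ell(\delta)$ and $c=c(\delta,\delta)$. Let $\nu=\delta$ if $\delta<1$, and $\nu=\max\{\delta,c\}$ otherwise. Put
\[
 r=\chi(\delta)+\chi(\nu),\qquad
 \lambda=\frac12\Big(\frac1\nu+\frac{1+c/\nu}{\ell}\Big)^{-1},\qquad
 g(\xi)=\min\Big\{1,\max\Big\{0,\frac{|\xi|}r-1\Big\}\Big\}.
\]
Here $r>\delta$, because \ref{E1} at $t=t_0$ gives $\chi(\delta)\ge\delta$. Also, $r\to0$ as $\delta\to0$, and $\lambda\to\infty$ as $\delta\to\infty$. Let $C_R=0$ for $R\le\delta$, and $C_R=\lambda(1+c(\delta,R)/\ell)$ for $R>\delta$. We claim that, if $|\xi|\le R$,
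\begin{equation}\label{eq:level}
 \lambda g(x(t))+\lambda\int_{t_0}^tg(x(s))\,ds\le C_R+\tfrac12E_u(t_0,t).
\end{equation}

Consider those components of $\{s\in[t_0,t]:|x(s)|>\delta\}$ on which $|x|$ exceeds $r$ somewhere. A component of length $T_i$ and energy $E_i$ contributes at most $\lambda(1+T_i)$ to the left-hand side. If it does not contain $t_0$, then $|x|=\delta$ at its left endpoint, and \ref{E1} gives $E_i>\nu$. By \ref{E2},
\[
 1+T_i\le\frac{E_i}\nu+\frac{c+E_i}\ell\le\frac{E_i}{2\lambda}.
\]
A component containing $t_0$ exists only if $|\xi|>\delta$. By \ref{E2} and $\lambda\le\ell/2$, it contributes at most $C_R+E_i/2$. Summation proves \eqref{eq:level}.

\emph{Step 2: the storage function.} Solutions are unique by \ref{L1}. Define
\[
 J(t_0,\xi,u,t)=\lambda g(x(t))+\int_{t_0}^t\big(\lambda g(x)-\rho(|u|)\big)\,ds,\qquad
 W(t_0,\xi)=\sup_{u\in\cU,\ t\ge t_0}J(t_0,\xi,u,t).
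\]
By \eqref{eq:level}, $J\le C_R-E_u(t_0,t)/2$ for $|\xi|\le R$. Hence $\lambda g\le W\le C_R$ on $\Rp\times\B_R$, and $W=0$ on $\Rp\times\B_\delta$. Concatenation of inputs gives
\begin{equation}\label{eq:dp}
 W(t,x(t))-W(t_0,\xi)\le\int_{t_0}^t\big(-\lambda g(x)+\rho(|u|)\big)\,ds.
\end{equation}

Stopping a solution when it first meets $\B_\delta$ does not decrease $J$, because $W$ and $g$ vanish there. Pairs $(u,t)$ with $J<0$ can then be discarded, since $t=t_0$ gives $J\ge0$. By \ref{E2}, for $|\xi|\le R$ the supremum may therefore be taken over the pairs with
\begin{equation}\label{eq:pairs}
 E_u(t_0,t)\le2C_R,\qquad t-t_0\le\big(c(\delta,R)+2C_R\big)/\ell.
\end{equation}

\emph{Step 3: $W$ is locally Lipschitz.} For the pairs \eqref{eq:pairs}, solutions from $\B_R$ stay in $\B_{R'}$ with $R'=\chi(R)+\chi(2C_R)$, and $\int_{t_0}^t(1+\rho(|u|))$ is bounded in terms of $R$. By \ref{L1} and Gronwall's inequality, $J$ is Lipschitz in $\xi\in\B_R$, uniformly over these pairs and over $t_0\in[0,R]$. The same is then true of $W$. If \ref{L2} holds, the same argument applied to time-shifted inputs gives Lipschitz continuity in $(t_0,\xi)$.

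Suppose instead that \ref{L3} holds. Let $0\le t_0<t_1\le R$ and $\xi\in\B_R$. Let $K$ be a Lipschitz constant of $W(s,\cdot)$ on $\B_{R'}$, valid for all $s\le R$. There is $K'$ such that $K|f|\le K'+\rho(|\mu|)$ on $[0,R]\times\B_{R'}\times\R^m$. With $u=0$, \eqref{eq:dp} gives
\[
 W(t_0,\xi)\ge W(t_1,x(t_1))\ge W(t_1,\xi)-K'(t_1-t_0).
\]
In the other direction, take a pair as in \eqref{eq:pairs} and put $s=\min\{t,t_1\}$. Using $\lambda g\le W(t_1,\cdot)$ if $t<t_1$, we obtain
\[
 J\le\lambda(t_1-t_0)-E_u(t_0,s)+W(t_1,x(s))\le W(t_1,\xi)+(\lambda+K')(t_1-t_0).
\]
Thus $W$ is locally Lipschitz in this case too.

\emph{Step 4: summation.} We choose levels $\delta_k$, $k\in\mathbb Z$, and index the corresponding objects by $k$. For $k\ge1$, take $\delta_k\ge k$ with $\lambda_k\ge2^k$, and put $p_k=2^{-k-1}$. For $k\le0$, take $\delta_k=2^{k-1}$ and $p_k=2^{k-2}/(1+K_k)$. Here $K_k$ is a common bound for $\lambda_k$, for $W_k$ on $\Rp\times\B_{|k|}$, and for the Lipschitz constant of $W_k$ on $[0,|k|]\times\B_{|k|}$. Then $\sum_kp_k\le1$. Define
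\[
 V=\sum_{k\in\mathbb Z}p_kW_k.
\]
On $\B_R$, the terms with $k\ge R$ vanish. The terms with $k\le-R$ are bounded there by $2^k$, and so are their Lipschitz constants on $[0,R]\times\B_R$. Hence $V$ is locally Lipschitz, and the series is bounded and converges uniformly on $\Rp\times\B_R$. Each term vanishes for small $|\xi|$, so $V(t,\xi)\le\alpha_2(|\xi|)$ for some $\alpha_2\in\Ki$.

The sum $\sum_kp_k\lambda_kg_k$ is a continuous nondecreasing function of $|\xi|$. It is positive for $\xi\ne0$, because $r_k\to0$ as $k\to-\infty$. It is unbounded, because $p_k\lambda_k\ge1/2$ for $k\ge1$. It therefore dominates $\alpha(|\xi|)$ for some $\alpha\in\Ki$. Consequently $V\ge\alpha(|\xi|)$ and, by \eqref{eq:dp},
\begin{equation}\label{eq:int}
 V(t,x(t))-V(t_0,\xi)\le\int_{t_0}^t\big(-\alpha(|x|)+\rho(|u|)\big)\,ds.
\end{equation}

For each integer $R$, the map $t\mapsto f(t,\cdot,\cdot)$ is locally Bochner integrable with values in the continuous functions on $\{|\xi|,|\mu|\le R\}$. Almost every $t_0$ is a Lebesgue point of all these maps. At such a $t_0$, the solution from any $\xi$ with any constant input $\mu$ has right derivative $f(t_0,\xi,\mu)$. Since $V$ is locally Lipschitz, \eqref{eq:int} yields \eqref{eq:diss} with $\varphi=\alpha\circ\alpha_2^{-1}$.

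\emph{Step 5: smoothing.} If $f$ is time-invariant, then so is $V$, and $\nabla V\cdot f\le-\alpha(|\xi|)+\rho(|\mu|)$ wherever $V$ is differentiable. We adapt the smoothing procedure of \cite{lsw96} to unbounded $\mu$. Let $(\theta_i)_{i\ge1}$ be a smooth, locally finite partition of unity on $\R^n\setminus\{0\}$ with compact supports. Let $V_i$ be mollifications of $V$, and put $\tilde V=\sum_i\theta_iV_i$ and $\tilde V(0)=0$. For $\xi\ne0$,
\[
 \nabla\tilde V\cdot f=\sum_i\big(\theta_i\nabla V_i\cdot f+(V_i-V)\nabla\theta_i\cdot f\big).
\]
By \ref{L1}, the $i$th term is at most $\theta_i(-\alpha+\rho)+\varepsilon_i(1+\rho)$ on the support of $\theta_i$, where $\varepsilon_i$ is independent of $\mu$ and tends to zero with the radius of mollification. Choose the radii so that $\varepsilon_i\le2^{-i}\min\{1,\alpha/2\}$ and $|V_i-V|\le V/2$ on that support. Then $V/2\le\tilde V\le3V/2$ and $\nabla\tilde V\cdot f\le-\alpha/2+2\rho$.

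The function $\tilde V$ is continuous, positive definite and smooth away from the origin. For such a function, \cite[Lemma~4.3]{lsw96} provides $\kappa\in\Ki$, smooth with $\kappa'>0$ on $(0,\infty)$ and $\kappa'(0^+)=0$, such that $\kappa\circ\tilde V$ is $C^\infty$ on $\R^n$. Modify $\kappa$ away from zero so that $0<\kappa'\le1/2$, with equality for large arguments. Then
\[
 \nabla(\kappa\circ\tilde V)\cdot f\le-\tfrac12\kappa'(\tilde V)\,\alpha(|\xi|)+\rho(|\mu|).
\]
The function $\kappa'(\tilde V)\alpha(|\xi|)$ is continuous, positive definite and radially unbounded, so $\kappa\circ\tilde V$ is a $\rho$-Lyapunov function.\qed

\subsection{Proof of Lemma~\ref{lem:ti}}\label{sec:pf-ti}

Let $R_1=\beta_0(R,0)+\eta$ and $\theta>0$. Uniform continuity for small $\mu$, and \ref{L1} for the remaining $\mu$, give $K_\theta$ such that $|f(\xi,\mu)-f(\xi,0)|\le\theta+K_\theta\rho(|\mu|)$ on $\B_{R_1}\times\R^m$. As long as the solution stays in $\B_{R_1}$, Gronwall's inequality gives
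\[
 |x(t,\xi,u)-x(t,\xi,0)|\le(\theta T+K_\theta\nu)e^{LT}.
\]
Choose $\theta$ and then $\nu$ so that the right-hand side is less than $\eta$. The solution then cannot leave $\B_{R_1}$, and \eqref{eq:small} follows.

We next prove \ref{E2}. Let $\delta_\ell$ be given by \ref{F2} for $\ell=1,2,\dots$. We may assume that these numbers increase to infinity. For $\delta\ge\delta_1$, \ref{E2} holds with the largest $\ell$ such that $\delta_\ell\le\delta$, and with $c(\delta,R)=\ell T_R$.

For $\delta<\delta_1$, choose $T>0$ with $\beta_0(\delta_1,T)<\delta/2$, and take $\nu$ from \eqref{eq:small} for $(\delta_1,T,\delta/2)$. Let $|\xi|\le R$ and $|x|\ge\delta$ on $[0,t]$, and write $E=E_u(0,t)$. Let $s_1$ be the first time at which $x\in\B_{\delta_1}$, and $s_{i+1}$ the first such time not before $s_i+T$, as long as these lie in $[0,t]$. Every interval $[s_i,s_i+T]$ contained in $[0,t]$ has energy greater than $\nu$. So there are at most $1+E/\nu$ times $s_i$.

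These times cut $[0,t]$ into pieces. The piece before $s_1$, which is all of $[0,t]$ if there is no $s_1$, has length at most $c(\delta_1,R)$ plus its energy. In a piece that starts at $s_i$ and is longer than $T$, we have $|x|\ge\delta_1$ from the last visit to $\B_{\delta_1}$ in $[s_i,s_i+T]$ onward. Its length is thus at most $T+c(\delta_1,\delta_1)$ plus its energy. Summing gives
\[
 t\le c(\delta_1,R)+\big(T+c(\delta_1,\delta_1)\big)(1+E/\nu)+E.
\]
The coefficient of $E$ does not depend on $R$, so \ref{E2} holds for this $\delta$ as well.

Finally, let $\bar\chi(R)$ be the supremum of $|x(t,\xi,u)|$ over $t\ge0$, $|\xi|\le R$ and $E_u(0,t)\le R$. If such a solution has $|x(t)|>R$, then by \ref{E2} its last visit to $\B_R$ took place at most $H_R=(c(R,R)+R)/\ell(R)$ time units earlier. Applying \ref{F1} at most $\lceil H_R\rceil$ times shows that $\bar\chi(R)<\infty$.

Given $\eta>0$, choose $\delta\in(0,\eta]$ with $\beta_0(\delta,0)\le\eta$, and take $\nu\le\delta$ from \eqref{eq:small} for $(\delta,H_\delta,\eta)$. Restarting at the last visit to $\B_\delta$ gives $\bar\chi(\nu)\le2\eta$. The nondecreasing function $\bar\chi$ is thus finite and tends to zero at zero. It is bounded by some $\chi\in\Ki$, which proves \ref{E1}.\qed

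\section{Conclusion}

For a prescribed gauge, stability under random inputs of bounded mean power was reduced to deterministic state bounds. Specifically, (i) under Carath\'eodory conditions, NSS under all random inputs is equivalent to WPSS; (ii) under local Lipschitz and growth conditions, MPSS is equivalent to the existence of a Lyapunov function with the given supply and, for time-invariant systems, to NSS under stationary inputs; and (iii) the rates of class $\Ki$ that always ensure WPSS are exactly those satisfying \eqref{eq:test}. For time-invariant systems satisfying both assumptions, a rate as in \eqref{eq:test} implies WPSS, WPSS implies MPSS, and MPSS implies $\rho$-IPSS. For the quadratic gauge, none of these implications can be reversed. The converse for stationary inputs relies on time invariance, and a characterization of the time-varying systems that are NSS under stationary inputs is left open.

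\end{document}
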